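# Minimax Risk and Posterior Sampling for Greedy Bayes Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Bayes, introduced by McDonald and Barron, fits a single hidden layer network by averaging a recursive family of one-neuron posteriors. We bound its risk for every bounded dictionary, every prior and every inverse temperature $\alpha$. With polynomially many levels of recursion, the risk is controlled by the localized complexity that governs least squares over the whole convex hull, plus an index of resolvability. No term of the bound grows with $\alpha$, and one draw from each posterior suffices.

With $\alpha=1/2$ the estimator therefore attains the minimax rate $\sqrt{(\log d)/n}$ in high dimension, using a lattice prior. In fixed dimension, with the uniform prior on the $\ell_1$ ball, it attains the faster minimax rates up to logarithmic factors.

We also show that, for covariates with bounded second moment matrix, the posteriors under the uniform prior can be sampled in polynomial time at every constant value of $\alpha n/d$. This gives any prescribed accuracy and polynomial time sampling for the same continuous prior. The degree of the polynomial depends on the accuracy.

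## I. Introduction

A Bayesian estimator replaces the search for a best parameter by an average over parameters. This is appealing for neural networks, where the search is over a multimodal surface. To justify the replacement, two guarantees are needed for the same posterior: its averages must predict well, and they must be computable.

McDonald and Barron [1] proposed the Greedy Bayes estimator with this aim. It adds neurons one at a time, each from a posterior that rewards correlation with the current residuals at an inverse temperature $\alpha$. They studied sampling through a log-concave coupling and deferred the analysis of risk. Their later paper [2] constructs such a coupling for the joint posterior of all neurons, once the number of parameters is at least of order $(\alpha n)^2$, where $n$ is the sample size. McDonald's thesis [3] treats both the joint and the greedy model. As summarized in [2], it obtains risk of order $((\log d)/n)^{1/4}$ in dimension $d$ under a lattice prior, with faster rates for Gaussian responses. Obtaining risk control and polynomial time sampling together is left open in [2].

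The statistical obstacle is that the Greedy Bayes log likelihood is linear in the neuron. The usual argument sums a regret inequality over the observations and gives a bound of the form $D/(\alpha n)+\alpha$, where $D$ is a relative entropy to the prior. This forces $\alpha$ to be small. It cannot yield a rate faster than $n^{-1/2}$, and it yields less when $D$ is large.

In this paper we show that the term $\alpha$ can be removed. The recursion has two indices, the observation and the level, and the key step is to exchange their roles. We apply the exponential weights argument across levels and the greedy argument across observations. A summation by parts then shows that, in expectation, Greedy Bayes obeys the basic inequality of least squares over all mixtures of neurons. It inherits the corresponding rates, including those faster than $n^{-1/2}$.

Under the uniform prior on the $\ell_1$ ball, our bound is small once $\alpha n/d$ is a large constant. This is beyond the range of sampling proved, or conjectured, in [1]. We give a sampler for every such constant, under a bound on the largest eigenvalue of the design. We do not obtain the high-dimensional minimax rate in polynomial time, and we explain why that should not be expected.

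## II. Model Parameters and the Greedy Bayes Estimator

Let $(x_i,y_i)$, $i\le n$, be i.i.d. with $n\ge2$, and let $f(x)=E[y|x]$. Norms and inner products of functions are those of $L^2(P)$, where $P$ is the law of $x$. Let $\{\phi_\theta\}$ be a dictionary of functions, with a prior $P_0$ on $\theta$. For some $B\ge1$ we assume
$$|\phi_\theta|\le B,\qquad E[\exp(y^2/B^2)\mid x]\le e .$$
This covers bounded responses and Gaussian noise, and it implies $E[y^2|x]\le B^2$.

For neural networks, $x\in[-1,1]^d$ with $d\ge 2$, and
$$\phi_\theta(x)=v\,\psi(x\cdot w),\qquad v\in\{-V,V\},\quad w\in\mathbb B=\{w:\|w\|_1\le1\}.$$
The dictionary of [1] has $v=1$. Section III applies to any dictionary.

Fix $\alpha>0$, a mixing weight $\beta$ and a number of levels $K$. Starting from $\hat f_{i,0}=0$, the recursion of [1] is
$$
\begin{aligned}
r_{i,k}&=y_i-(1-\beta)\hat f_{i,k}(x_i),\\
p_{i,k}(d\theta)&\propto\exp\Big(\alpha\sum_{j<i}r_{j,k-1}\phi_\theta(x_j)\Big)P_0(d\theta),\\
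\hat f_{i,k}&=(1-\beta)\hat f_{i,k-1}+\beta g_{i,k},
\end{aligned}\tag{1}
$$
where $g_{i,k}$ is the posterior mean $\bar g_{i,k}=\int\phi_\theta\,dp_{i,k}$. The estimator is $\hat f=n^{-1}\sum_i\hat f_{i,K}$. It is a Bayesian form of the relaxed greedy algorithm of Jones [4] and Barron [5]. Throughout we take
$$\beta=\frac1{2(1+\alpha)n^2},\qquad K=\lceil\beta^{-1}\log n\rceil .\tag{2}$$

Write $f_Q=\int\phi_\theta\,dQ$ for a probability $Q$, and let $\mathcal C$ be the set of all such mixtures.

We allow Monte Carlo versions of (1). At stage $i$, the functions $g_{i,1},\dots,g_{i,K}\in\mathcal C$ may be generated from the earlier stages and fresh randomness, before $(x_i,y_i)$ is examined. The implementation has *accuracy* $\tau$ if the conditional mean of $g_{i,k}$, given the earlier stages, is uniformly within $\tau$ of $\bar g_{i,k}$. A single neuron drawn from $p_{i,k}$ gives $\tau=0$. For an inexact draw, $\tau$ is at most $2B$ times the total variation error.

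Let $f^\star$ be a point of $\mathcal C$ nearest to $f$. We assume that it exists and that the suprema below are measurable, as is true in all our examples. With $f^\perp=f-f^\star$, the excess risk of a function $g$ is
$$\mathcal E(g)=\|g-f\|^2-\|f^\star-f\|^2=\|g-f^\star\|^2+2\langle f^\perp,f^\star-g\rangle.\tag{3}$$
Both terms on the right are nonnegative for $g\in\mathcal C$.

## III. The Risk of Greedy Bayes

Two quantities enter the bound. The first is an index of resolvability in the sense of Barron and Cover [6],
$$\rho_m=\inf_Q\Big\{\mathcal E(f_Q)+\frac{D(Q\|P_0)}{\alpha m}\Big\}.$$
The relative entropy here is that of the law of one neuron, however many neurons $f_Q$ uses.

For the second, let $\xi_j=\sigma_j(|y_j|+B)$ with independent uniform signs $\sigma_j$, and define
$$\delta_m=E\sup_{g\in\mathcal C}\Big\{\frac8m\sum_{j\le m}\xi_j\,(g-f^\star)(x_j)-\|g-f^\star\|^2\Big\}.$$
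This is a population version of the offset complexity used by Liang, Rakhlin and Sridharan [7] to bound the risk of least squares. It involves neither $\alpha$ nor the prior.

**Theorem 1.** *Let $\varepsilon_m=\delta_m+\rho_m+\tau+1/m$. For every dictionary, every prior and every $\alpha>0$, Greedy Bayes with the tuning (2) satisfies*
$$E\|\hat f-f^\star\|^2\le C\varepsilon_n,\qquad E\,\mathcal E(\hat f)\le C\Big(\varepsilon_n+\frac1n\sum_{m<n}\varepsilon_m\Big),$$
*where $C$ depends only on $B$.*

The proof takes the next three subsections. Put $\pi_0=(1-\beta)^K\le1/n$ and $\pi_k=\beta(1-\beta)^{K-k}$. Sums over $k$ run from $1$ to $K$, so that $\sum_k\pi_k=1-\pi_0$ and $\hat f_{i,K}=\sum_k\pi_kg_{i,k}$.

### A. Exponential Weights Across Levels

For $0\le i\le n$ define the linear functionals
$$S_{i,k}(h)=\sum_{j\le i}r_{j,k-1}h(x_j),\qquad T_{i,k}(h)=\sum_{j\le i}\big(y_j-(1-\beta)g_{j,k}(x_j)\big)h(x_j).$$
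On $\mathcal C$ both are bounded in absolute value by $R=B\sum_{j\le n}(|y_j|+B)$. From (1),
$$S_{i,k+1}=(1-\beta)S_{i,k}+\beta T_{i,k}.\tag{4}$$
Thus, for fixed $i$, the posteriors $p_{i+1,1},\dots,p_{i+1,K}$ follow a discounted exponential weights rule [8]. Its learning rate is $\alpha\beta$, which is small even when $\alpha$ is not.

**Lemma 1.** *For every $i<n$ and every $Q$,*
$$\sum_k\pi_kT_{i,k}(f_Q-\bar g_{i+1,k})\le\frac{D(Q\|P_0)}\alpha+2\pi_0R+\alpha\beta R^2 .$$

*Proof.* Suppress the observation index and let $\Phi(S)=\alpha^{-1}\log\int e^{\alpha S(\phi_\theta)}dP_0$. Jensen's inequality gives $\Phi((1-\beta)S)\le(1-\beta)\Phi(S)$. With $\gamma=\beta/(1-\beta)$, Hoeffding's lemma under the posterior at level $k$ gives
$$\Phi(S_k+\gamma T_k)\le\Phi(S_k)+\gamma T_k(\bar g_k)+\alpha\gamma^2R^2/2 .$$
By (4) and $\beta\le1/2$, it follows that
$$\Phi(S_{k+1})\le(1-\beta)\Phi(S_k)+\beta T_k(\bar g_k)+\alpha\beta^2R^2 .$$
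Iterating from $\Phi(S_1)\le R$,
$$\Phi(S_{K+1})\le\pi_0R+\sum_k\pi_kT_k(\bar g_k)+\alpha\beta R^2 .$$
The variational formula for relative entropy gives $\Phi(S_{K+1})\ge S_{K+1}(f_Q)-D(Q\|P_0)/\alpha$. Finally, (4) gives $S_{K+1}(f_Q)\ge-\pi_0R+\sum_k\pi_kT_k(f_Q)$. ∎

### B. The Noise in the Residuals

Define the accumulated error and the accumulated noise at level $k$ by
$$W_{i,k}=\sum_{j\le i}(f^\star-g_{j,k}),$$
$$N_{i,k}(h)=\sum_{j\le i}\Big[\big(y_j-g_{j,k}(x_j)\big)h(x_j)-\langle f-g_{j,k},h\rangle\Big].$$
Let $\mathcal G_i$ be generated by the first $i$ observations and all $g_{j,k}$ with $j\le i+1$. Observation $i+1$ is independent of $\mathcal G_i$, so $N_{i,k}(h)$ is a martingale in $i$ for each fixed $h$.

The increments of this martingale depend on the whole history of the algorithm. A domination argument of the kind found in [9] removes that dependence.

**Lemma 2.** *For $i\le m\le n$ and every $k$,*
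$$E\Big[-N_{i,k}(W_{i,k})-\tfrac14\|W_{i,k}\|^2\Big]\le\tfrac14m^2\delta_m .$$

*Proof.* For a linear functional $N$ put
$$\Psi(N)=\sup_{h\in m(\mathcal C-f^\star)}\big\{N(h)-\tfrac14\|h\|^2\big\},$$
a convex function of $N$. By convexity of $\mathcal C$ we have $-W_{i,k}\in m(\mathcal C-f^\star)$. It therefore suffices to bound $E\Psi(N_{i,k})$.

Condition on $\mathcal G_{i-1}$ and write $N=N_{i-1,k}$. The last increment is $Z-EZ$, where $Z=(y_i-g_{i,k}(x_i))\,\mathrm{ev}_{x_i}$ and $\mathrm{ev}_x$ is evaluation at $x$. With an independent copy $Z'$ and a uniform sign $\sigma$, convexity and symmetry give
$$E\Psi(N+Z-EZ)\le E\Psi\big(N+\sigma(Z-Z')\big)\le E\Psi(N+2\sigma Z).$$
The map $t\mapsto E_\sigma\Psi(N+2\sigma t\,\mathrm{ev}_x)$ is even and convex, hence nondecreasing in $|t|$. The last expectation is thus at most $E\Psi(N+2\xi_i\,\mathrm{ev}_{x_i})$.

As a function of $N$, this bound is again convex, and it has no other dependence on the past. We may repeat the argument for increments $i-1,\dots,1$. Adding independent centered terms for $i<j\le m$ can only increase the result. Hence
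$$E\Psi(N_{i,k})\le E\Psi\Big(2\sum_{j\le m}\xi_j\,\mathrm{ev}_{x_j}\Big)=\tfrac14m^2\delta_m .\qquad∎$$

### C. The Greedy Recursion Across Observations

*Proof of Theorem 1.* Let $\Delta_{i,k}=f^\star-g_{i,k}$ and set
$$a_i=\sum_k\pi_kE\|W_{i,k}\|^2,\qquad b_i=\sum_k\pi_kE\,N_{i,k}(W_{i,k}),\qquad \ell_i=\sum_k\pi_kE\langle f^\perp,\Delta_{i,k}\rangle .$$
Then $a_0=b_0=0$ and $0\le\ell_i\le4B^2$. Fix $Q$ and write $D=D(Q\|P_0)$.

We take expectations in Lemma 1. Since $ER^2\le4B^4n^2$, its last two terms contribute a constant. Replacing $\bar g_{i+1,k}$ by $g_{i+1,k}$ costs at most $2Bi\tau$, because $T_{i,k}$ is determined by the first $i$ stages. Also, for $|h|\le2B$,
$$\big|T_{i,k}(h)-\langle W_{i,k}+if^\perp,h\rangle-N_{i,k}(h)\big|\le2\beta nB^2\le B^2 .$$
With $h_k=f_Q-g_{i+1,k}$ we obtain
$$\sum_k\pi_kE\big[\langle W_{i,k}+if^\perp,h_k\rangle+N_{i,k}(h_k)\big]\le\frac D\alpha+C+2Bi\tau.\tag{5}$$

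Now split $h_k=\Delta_{i+1,k}-(f^\star-f_Q)$. The function $f^\star-f_Q$ is not random, so $EN_{i,k}(f^\star-f_Q)=0$. By (3) and Cauchy–Schwarz,
$$\sum_k\pi_kE\langle W_{i,k}+if^\perp,f^\star-f_Q\rangle\le\sqrt{a_i\,\mathcal E(f_Q)}+\tfrac i2\,\mathcal E(f_Q).$$

Two of the terms in $\Delta_{i+1,k}=W_{i+1,k}-W_{i,k}$ telescope. First,
$$2\langle W_{i,k},\Delta_{i+1,k}\rangle\ge\|W_{i+1,k}\|^2-\|W_{i,k}\|^2-4B^2 .$$
Second, $W_{i+1,k}$ is $\mathcal G_i$-measurable, so $(N_{i+1,k}-N_{i,k})(W_{i+1,k})$ has mean zero. Therefore
$$E\,N_{i,k}(\Delta_{i+1,k})=E\,N_{i+1,k}(W_{i+1,k})-E\,N_{i,k}(W_{i,k}).\tag{6}$$
This identity is the source of the fast rates. After summation, the noise is tested only against the averaged error, and the individual fits need not be accurate.

Substituting into (5), and using $\ell_{i+1}\le 4B^2$,
$$\frac{a_{i+1}-a_i}2+(i+1)\ell_{i+1}+b_{i+1}-b_i\le\frac D\alpha+C+2Bi\tau+\sqrt{a_i\,\mathcal E(f_Q)}+\frac i2\,\mathcal E(f_Q).$$
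Fix $m\le n$. Put $\bar a=\max_{i\le m}a_i$ and $L_t=\sum_{j\le t}j\ell_j$. For $t\le m$, summing over $i<t$ gives
$$\frac{a_t}2+L_t+b_t\le m\Big(\frac D\alpha+C\Big)+Bm^2\tau+m\sqrt{\bar a\,\mathcal E(f_Q)}+\frac{m^2}4\mathcal E(f_Q).$$
Lemma 2 gives $-b_t\le a_t/4+m^2\delta_m/4$. The square root term is at most $\bar a/8+2m^2\mathcal E(f_Q)$. Taking the infimum over $Q$,
$$a_t/4+L_t\le\bar a/8+Cm^2\varepsilon_m\qquad(t\le m).$$
Choose $t$ with $a_t=\bar a$, and then $t=m$. Since $L_t\ge0$, we conclude that
$$a_m+L_m\le Cm^2\varepsilon_m\qquad(m\le n).\tag{7}$$

The error of the estimator is
$$f^\star-\hat f=\pi_0f^\star+\frac1n\sum_k\pi_kW_{n,k}.$$
Hence $E\|\hat f-f^\star\|^2\le2\pi_0^2B^2+2a_n/n^2$, which proves the first claim. Likewise $E\langle f^\perp,f^\star-\hat f\rangle\le2\pi_0B^2+n^{-1}\sum_{j\le n}\ell_j$, where
$$\sum_{j\le n}\ell_j=\frac{L_n}n+\sum_{m<n}\frac{L_m}{m(m+1)} .$$
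The second claim follows from (3) and (7). ∎

**Remark 1.** The dependence on $1/(\alpha n)$ cannot be improved in general. Take the two constant functions $\pm\eta$ with equal prior mass, and let $y=\eta$. Each posterior mean is at most $\eta\tanh(2\alpha n\eta^2)$. With $\eta^2=1/(4\alpha n)\le1$, the risk is at least $1/(16\alpha n)$. Over two-element dictionaries, the choice $\alpha=n^{-1/2}$ thus has worst case risk of order $n^{-1/2}$, while a constant $\alpha$ gives $1/n$ by Theorem 2(c) below. This confirms the expectation in [1] that constant $\alpha$ is statistically preferable.

### D. Connections with Online Learning

Recursion (1) is closely related to online gradient boosting [10] with exponential weights as the base learner. The analysis there, like that of mirror descent with averaging [11], controls regret across observations, and so calls for a small learning rate. Constant step sizes with averaging are known to give rate $1/n$ for finite-dimensional least squares [12], [13]. Offset complexities were obtained for early stopped batch mirror descent in [14]. Exponential weights at a constant temperature, based on the full squared loss, were recently shown to compete optimally with the best single element of a finite dictionary [15].

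Our recursion for $\|W_{i,k}\|^2$ is the one behind [4], [5], Blackwell approachability and herding [16]. What is added here is its combination with the exchange of indices in Lemma 1 and the identity (6).

## IV. Rates for Neural Networks

We consider two priors, each with a uniform sign for $v$:

1. The *uniform prior* of [1], with $w$ uniform on $\mathbb B$.
2. The *lattice prior* of order $M$, a mixture of the discrete priors of [2], [3]. It draws $j$ uniformly from $\{1,\dots,M\}$, and then $w$ uniformly from $\{w\in\mathbb B:jw\in\mathbb Z^d\}$.

From now on constants may depend on $B$, $V$ and $\psi$. We will use that $\tanh$, being analytic in $|\mathrm{Im}\,z|<\pi/2$, is within $Ce^{-r}$ on $[-1,1]$ of a polynomial of degree $r$.

**Lemma 3.** *Let $\psi$ be Lipschitz. For the uniform prior with $\lambda=\alpha n/d\ge2$, we have $\rho_n\le C(\log\lambda)/\lambda$. For the lattice prior and $f\in\mathcal C$,*
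$$\rho_n\le C\Big(\frac1M+\frac{M\log 2d}{\alpha n}\Big).$$
*The term $1/M$ improves to $1/M^2$ if $\psi'$ is Lipschitz, and to $\exp(-M^{1/4})$ if $\psi=\tanh$ and $2f\in\mathcal C$.*

*Proof.* In a mixture representing $f^\star$, replace $w$ by $(1-1/\lambda)w+U/\lambda$ with $U$ uniform on $\mathbb B$. The function changes by at most $C/\lambda$ uniformly. The new mixing law has density at most $2\lambda^d$ relative to the uniform prior. This proves the first claim.

Each support point of the lattice prior has mass at least $(2M)^{-1}(2d+1)^{-M}$. Every $Q$ on that support thus has $D(Q\|P_0)\le CM\log2d$.

For the approximation error we use Maurey's sampling argument, as in [17]. Consider the random vector equal to $\mathrm{sign}(w_l)e_l$ with probability $|w_l|$ for each $l$, and to zero otherwise. Let $w^{(j)}$ be the average of $j$ independent copies. Then $x\cdot w^{(j)}$ has mean $x\cdot w$ and variance at most $1/j$. So $E\psi(x\cdot w^{(M)})$ is within $C/\sqrt M$ of $\psi(x\cdot w)$, and within $C/M$ if $\psi'$ is Lipschitz. Since $f^\perp=0$, the excess risk is at most a constant times the square of this error.

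For $\tanh$ we extrapolate in $1/j$, as Butzer [18] did for Bernstein polynomials. We may assume $M\ge16$. Let $r=\lfloor M^{1/4}/2\rfloor$ and $J=4r^2$, so that $J^2\le M$. Every point of $[0,1/J]$ is within $J^{-2}$ of a node $1/j$ with $J\le j\le J^2$. For a polynomial $q$ of degree at most $r$, Markov's inequality on this interval gives $\|q'\|_\infty\le2r^2J\|q\|_\infty$. Hence $\|q\|_\infty\le2\max_j|q(1/j)|$. By duality there are coefficients with $\sum_j|c_j|\le2$ and $\sum_jc_jq(1/j)=q(0)$ for all such $q$.

For $t\le r$, the moment $E(x\cdot w^{(j)})^t$ is such a polynomial in $1/j$, with value $(x\cdot w)^t$ at zero. Polynomial approximation of $\tanh$ then gives
$$\Big|\sum_jc_jE\tanh(x\cdot w^{(j)})-\tanh(x\cdot w)\Big|\le Ce^{-r}.$$
Because $2f\in\mathcal C$ and both signs of $v$ are available, the resulting approximation to $f$ is a mixture of lattice neurons. ∎

**Lemma 4.** *If $\Pi$ is the orthogonal projection onto an $m$-dimensional subspace of $L^2(P)$, then*
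$$\delta_n\le\frac{64B^2m}n+\frac{16}n\,E\sup_\theta\Big|\sum_{j\le n}\xi_j\,(\phi_\theta-\Pi\phi_\theta)(x_j)\Big|.\tag{8}$$

*Proof.* Take an orthonormal basis $u_1,\dots,u_m$ and let $z_l=n^{-1}\sum_j\xi_ju_l(x_j)$, so that $E\|z\|_2^2\le4B^2m/n$. For $h=g-f^\star$,
$$\frac8n\sum_j\xi_j\,\Pi h(x_j)-\|h\|^2\le8\|z\|_2\|h\|-\|h\|^2\le16\|z\|_2^2 .$$
The remainder $h-\Pi h$ is a difference of two mixtures of the functions $\phi_\theta-\Pi\phi_\theta$. ∎

**Theorem 2.** *Let $\alpha=1/2$, $\tau\le1/n$ and $f\in\mathcal C$.*

*(a) Let $\psi$ be Lipschitz, and use the lattice prior with $M=\lceil\sqrt{n/\log2d}\,\rceil$. For every law of the covariates,*
$$E\|\hat f-f\|^2\le C\sqrt{(\log2d)/n}.$$

*(b) Let $x=(1,x')$, where $x'$ has a density on $[-1,1]^{d_0}$ bounded above and away from zero. Use the uniform prior. For $\psi(u)=u_+^s$ with $s\in\{1,2\}$,*
$$E\|\hat f-f\|^2\le C\,n^{-\frac{d_0+2s+1}{2d_0+2s+1}}\sqrt{\log n}.$$
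*For $\psi=\tanh$ the bound is $C(\log n)^{d_0}/n$. Here $C$ also depends on $d_0$ and the density bounds.*

*(c) For any dictionary of $N$ functions with equal prior masses,*
$$E\|\hat f-f\|^2\le C\min\big\{N/n,\ \sqrt{(\log2N)/n}\big\}.$$

*Proof.* We apply Theorem 1. The risk never exceeds $4B^2$, so we may assume $\log2d\le n$ in (a) and $\log 2N\le n$ in (c).

(a) Take $\Pi=0$ and condition on the data. The contraction principle [19, Theorem 4.12] bounds the expected supremum in (8) by
$$C\,E\Big|\sum_j\xi_j\Big|+C\,E\max_{l\le d}\Big|\sum_j\xi_jx_{j,l}\Big|\le C\sqrt{n\log2d}.$$
Lemma 3 bounds $\rho_n$ at the required order.

(b) Lemma 3 gives $\rho_n\le C(\log n)/n$. For $\psi(u)=u_+^s$, divide the domain into cubes of side $h\asymp n^{-1/(2d_0+2s+1)}$. Project onto piecewise polynomials of degree at most $s$, so that $m\le Ch^{-d_0}$. This projection acts cube by cube, and the density bounds make it bounded in the supremum norm.

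A neuron is a polynomial on all but the $O(h^{1-d_0})$ cubes crossed by its hyperplane. On those cubes it is $O(h^s)$. Thus
$$\sum_j\xi_j^2(\phi_\theta-\Pi\phi_\theta)^2(x_j)\le Ch^{2s+1-d_0}\max_{\text{cubes }I}\ \sum_{j:\,x'_j\in I}\xi_j^2 .$$
For each cube, $E\exp\big(\sum_{x'_j\in I}\xi_j^2/2B^2\big)\le(1+Ch^{d_0})^n$. The expected maximum is therefore at most $C(nh^{d_0}+\log n)\le Cnh^{d_0}$.

Restrict $w$ to a $1/n$-net of $\mathbb B$, at a cost of $C/n$, and apply the maximal inequality for sums of random signs. This gives
$$\delta_n\le C\Big(h^{-d_0}/n+h^{s+1/2}\sqrt{(\log n)/n}\Big),$$
which is the stated rate.

For $\tanh$, project onto polynomials of degree at most $\lceil\log n\rceil$, so that $m\le C(\log n)^{d_0}$. Then $\phi_\theta-\Pi\phi_\theta=\tilde\phi_\theta-\Pi\tilde\phi_\theta$ with $|\tilde\phi_\theta|\le C/n$. The second term of (8) is at most $(C/n)(E|\xi_1|+E\|z\|_2)\le Cm/n$.

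(c) Here $\rho_n\le2(\log N)/n$. Apply (8) once with the projection onto the span of the dictionary, and once with $\Pi=0$. ∎

These rates match known lower bounds under Gaussian noise. In the worst case over dictionaries, Tsybakov's lower bound [20] is of order $N/n$ for $N\le\sqrt n$. For larger $N$ with $\log N\le n$, it is of order $\sqrt{\log(1+N/\sqrt n)/n}$.

For $\tanh$, ReLU and squared ReLU, the class $\mathcal C$ contains the $d$ functions $V(\psi(x_l)-\psi(-x_l))/2$. By choice of the design these can be any suitably bounded dictionary. Hence (a) is minimax when $n\le d\le e^n$.

For $\psi(u)=u_+^s$ in (b), the metric entropy of $\mathcal C$ at radius $\epsilon$ has order $\epsilon^{-2d_0/(d_0+2s+1)}$ [21]. By the entropy characterization of Yang and Barron [22], the exponent in (b) is optimal.

## V. Sampling for Multimodal Target Distributions

We count arithmetic operations, evaluations of $\psi$ and of elementary functions, and uniform random numbers at unit cost.

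### A. Uniform Prior over the $\ell_1$ Ball

For this prior, [1] gives a log-concave coupling when $d>20(\alpha cn\|r\|_\infty)^2$, where $c$ bounds $|\psi''|$. Its conjectured range is $d>\alpha cn\|r\|_\infty$. Lemma 3 calls for $\alpha n/d$ to be large, so we need a different argument.

We show that only boundedly many coordinates of $w$ can depart substantially from their prior behavior. Searching over a few exceptional directions is also the strategy of [23] for Ising models. Here the exceptional coordinates depend on $w$.

**Theorem 3.** *Let $A\ge1$. Suppose that on $\mathbb B$ the function $H$ satisfies $\|\nabla H\|_2\le Ad$, and that $\nabla H$ is $Ad$-Lipschitz in the Euclidean norm. Let $p\propto e^H$ on $\mathbb B$. There is an explicit density $q$, depending only on $d$ and $A$, with*
$$\int p^2/q\le d^{CA^2},$$
*where $C$ is absolute. Consequently $p$ can be sampled within total variation $\tau$ using $d^{O(A^2)}\tau^{-2}$ operations and evaluations of $H$.*

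*Proof.* Let $t=(32A)^{-2}$ and $m=2\lceil1/t\rceil$. Write $Z=\int e^HdP_0$, where $P_0$ is now uniform on $\mathbb B$.

For any $w$, the set $(1-1/d)w+\mathbb B/d$ has prior mass $d^{-d}$, and $H\ge H(w)-2A$ on it. So $e^H/Z\le d^de^{2A}$. If $d<2m$ we may therefore take $q$ to be the prior. Assume from now on that $d\ge2m$, and let $d'=d-m$.

*The proposal.* For a set $S$ of $m$ coordinates, write $w=z+u$, where $z=w_S$ keeps the coordinates in $S$. Under $q_S$, draw $z$ uniformly from the $\ell_1$ ball on $S$. Then draw $u$ uniformly from the $\ell_1$ ball of radius $1-\|z\|_1$ on the other coordinates.

The prior has the same conditional law of $u$ given $z$. Its density relative to $q_S$ is
$$\mu(z)=\binom dm(1-\|z\|_1)^{d'} .$$
Let $q$ be the average of the $q_S$.

*A cover of the ball.* Let $G_S$ be the set of $w$ such that $|w_l|\le t$ and $|\partial_lH(w_S)|\le d/16$ for all $l\notin S$. These sets cover $\mathbb B$. Indeed, given $w$, put
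$$I=\{l:|w_l|>t\},\qquad I'=\{l:|\partial_lH(w_I)|>d/32\}.$$
Each has at most $1/t$ elements, so we may choose $S\supseteq I\cup I'$. Then $\|w_S-w_I\|_2\le\sqrt t$. The gradients at $w_S$ and $w_I$ thus differ by at most $d/32$, and $w\in G_S$.

*The coordinates outside $S$.* We claim that
$$E\big[e^{2(H(w)-H(z))}1_{G_S}\,\big|\,z\big]\le e\sqrt d\;e^{64(A^2+A)}.\tag{9}$$
Let $h$ be the part of $\nabla H(z)$ outside $S$. We may assume $\|h\|_\infty\le d/16$, since otherwise the left side vanishes. The exponent is at most $2h\cdot u+Ad\|u\|_2^2$.

Let $\zeta$ have independent standard Laplace coordinates. Since $d'!\le e\sqrt{d'}(d'/e)^{d'}$, the density of $u$ is at most $e\sqrt d$ times that of $\tilde u=(1-\|z\|_1)\zeta/d'$.

We have $4h\cdot\tilde u=\sum_l b_l\zeta_l$ with $|b_l|\le8|h_l|/d\le1/2$. Hence
$$Ee^{4h\cdot\tilde u}=\prod_l(1-b_l^2)^{-1}\le e^{128A^2}.$$
When $|\tilde u_l|\le t$, the quantity $2Ad\tilde u_l^2$ is at most $8A\zeta_l^2/d$ and also at most $|\zeta_l|/2$. Using $e^a\le1+ae^a$ and $E\zeta_l^2e^{|\zeta_l|/2}=16$,
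$$E\big[e^{2Ad\|\tilde u\|_2^2}1\{\|\tilde u\|_\infty\le t\}\big]\le(1+128A/d)^d\le e^{128A}.$$
Cauchy–Schwarz now gives (9).

*The normalizing constant.* Given $z$, the vector $u$ is centered and $E\|u\|_2^2\le2/d'\le4/d$. By Jensen's inequality, $E[e^{H(w)}|z]\ge e^{H(z)-2A}$.

Fix $z$, and consider the points $(1-1/d)z+z'/d$ with $z'$ in the ball on $S$. They fill a fraction $d^{-m}$ of that ball. On them $H\ge H(z)-2A$ and $\mu\ge\mu(z)/e$. Therefore
$$\mu(z)e^{H(z)}/Z\le d^me^{4A+1}.\tag{10}$$
The cover, together with (9) and (10), gives
$$\int\frac{p^2}q\le\binom dm\sum_S\int_{G_S}\frac{p^2}{q_S}\le d^{4m}e^{8A+2}\cdot e\sqrt d\,e^{64(A^2+A)}\le d^{CA^2}.$$

*The sampler.* Draw $L$ independent points from $q$, and return one with probability proportional to its weight $\omega=p/q$. Up to a common factor, each weight is computed from $H$ and a sum of $\binom dm$ terms.

Let $\bar\omega$ be the mean of the $L$ weights. For any event, the self-normalized and the unbiased importance sampling estimates differ by at most $|\bar\omega-1|$. The total variation error is thus at most $E|\bar\omega-1|\le(d^{CA^2}/L)^{1/2}$. ∎

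**Corollary 1.** *Let $\psi'$ be Lipschitz on $[-1,1]$, $|y|\le B$, $E[xx^T]\preceq\Lambda I$ with $\Lambda\ge1$, and $n\ge d\log d$. For any $\lambda\ge2$, Greedy Bayes with the uniform prior and $\alpha=\lambda d/n$ can be implemented in $n^Cd^{C\lambda^2}$ operations, with*
$$E\|\hat f-f^\star\|^2\le C\Big(\frac{\log\lambda}\lambda+\sqrt{\frac{\log2d}n}\Big).$$
*The constant depends only on $B$, $V$, $\psi$ and $\Lambda$.*

*Proof.* Let $X$ be the data matrix. Since $\|x_i\|_2^2\le d$, the matrix Chernoff inequality [24] gives
$$\Pr\{\lambda_{\max}(X^TX)\ge u\}\le d\,(e\Lambda n/u)^{u/d}\qquad(u\ge\Lambda n).$$
At $u=e^2\Lambda n$ this is at most $de^{-7n/d}\le1/n$.

Off this event, every $H(w)=\alpha v\sum_{j<i}r_{j,k-1}\psi(x_j\cdot w)$ satisfies the conditions of Theorem 3 with $A=C\lambda$. To see this, note that $|r_{j,k-1}|\le2B$. The gradient then has norm at most $C\alpha\sqrt{n\lambda_{\max}}$ and Lipschitz constant at most $C\alpha\lambda_{\max}$. Including a uniform sign for $v$ in the proposal at most doubles the second moment of the weights.

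Draw one neuron from each of the $nK$ posteriors, within total variation $1/n$. If the eigenvalue bound fails for the data seen so far, stop and return zero. Except with probability $1/n$, the output agrees with that of a procedure which continues with exact draws. Theorem 1 applies to that procedure. Lemma 3 and the bound on $\delta_n$ in the proof of Theorem 2(a) complete the argument. ∎

### B. Lattice Prior and Arbitrary Designs

Under the lattice prior each posterior can be sampled exactly by enumeration. Theorem 1 and Lemma 3 then give the following, with no condition on the design.

**Corollary 2.** *Let $\alpha=1/2$, $f\in\mathcal C$, $\log 2d\le n$, and let $\psi'$ be Lipschitz. With the lattice prior of order $M\le\lceil\sqrt{n/\log2d}\,\rceil$, Greedy Bayes takes $(nd)^{O(1)}(2d+1)^M$ operations and has risk at most*
$$C\big(M^{-2}+\sqrt{(\log2d)/n}\big).$$
*If $\psi=\tanh$ and $2f\in\mathcal C$, then the order $M=\lceil\log^4(en/\log2d)\rceil$ gives risk $C\sqrt{(\log2d)/n}$ in $d^{O(\log^4n)}$ operations.*

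Other estimators, based on polynomial expansions, were already known to learn norm-bounded networks to fixed accuracy in polynomial time [25]. Corollaries 1 and 2 establish such guarantees for the Bayesian procedure itself.

**Remark 2.** One should not expect a polynomial of fixed degree with risk tending to zero. The reason is a standard embedding of parities; see [25], [26] for related hardness results.

Let $x=(1,x')$ with $x'$ uniform on $\{\pm1\}^{d-1}$, so that $\Lambda=1$. For a set $S$ of $k$ coordinates,
$$\sum_{\sigma\in\{\pm1\}^S}\Big(\prod_{l\in S}\sigma_l\Big)\psi\Big(b+h\sum_{l\in S}\sigma_lx'_l\Big)$$
equals $\prod_{l\in S}x'_l$ times a $k$th difference of $\psi$. If $\psi$ is continuous and not a polynomial on $[-1,1]$, this difference is nonzero for some $|b|+kh\le1$. Then $\mathcal C$ contains every parity of $k$ bits, with an amplitude independent of $d$.

An estimator with vanishing worst case risk, using time and samples bounded by a fixed power of $d$, would therefore learn noisy parities of $k$ bits with an exponent independent of $k$. This is impossible for statistical query algorithms [27], and we know of no other algorithm that achieves it.

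## VI. Future Work

The tuning (2) uses on the order of $n^2\log n$ levels at constant $\alpha$, and we have not tried to minimize this number. The sampler of Theorem 3 has a large exponent and is not intended for practice. A natural next step is to combine a search over the exceptional coordinates with a log-concave coupling for the others. It would also be useful to find conditions on $f$ that exclude the parities of Remark 2 and allow these coordinates to be found one at a time.
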